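# Minimax estimation of densities with mixed smoothness: how smooth must the boundary be?

Claude

*Autonomous unpublished manuscript*

**Abstract** Boundary effects in density estimation can be removed by estimating a smooth extension of the density. Densities with mixed smoothness escape the curse of dimensionality on a cube, but on other domains they need not have an extension. We consider bounded densities on a known bounded domain in $\mathbb R^d$ whose derivatives of order at most $s\in\mathbb N$ in each variable are bounded in $L_p$, $2\le p\le\infty$. The loss is the $L_q$ norm, $1\le q\le2$, and all rates are up to logarithmic factors. We find the worst minimax rate over domains with a $C^k$ boundary. The dimension-free rate $n^{-s/(2s+1)}$ holds on all of them if and only if $k\ge s(d-1)/\{(2s+1)/q-1/p\}$. For $p=q=2$ the threshold is $k=d-1$, and below it the worst rate is $n^{-s/(2s+(d-1)/k)}$. The dimension-free rate also holds on every bounded semialgebraic domain. The estimators are linear and are built from piecewise extensions at all scales.

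**Keywords** Nonparametric density estimation · Boundary effects · Dominating mixed smoothness · Extension operators · Minimax rates

## 1 Introduction

Estimation of a density near the boundary of its support is well understood on an interval, where reflection, boundary kernels and local polynomials are available (Schuster 1985; Jones 1993; Cheng et al. 1997). Mynbaev and Martins-Filho (2018) gave a general reason why the boundary does not affect rates. A smooth density has an equally smooth extension (Hestenes 1941), and the extension can be estimated in its place. For isotropic smoothness the same reasoning applies to every Lipschitz domain in $\mathbb R^d$, by the extension theorem of Stein (1970). The resulting rate $n^{-s/(2s+d)}$ is, however, very slow unless $d$ is small.

A standard remedy is mixed smoothness. For an integer $s\ge1$ and an open set $\Omega\subset\mathbb R^d$, let $S_p(\Omega)$ be the space of functions whose weak derivatives satisfy

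$$\|f\|_{S_p(\Omega)}=\Big(\sum_{\alpha\in\{0,\dots,s\}^d}\|\partial^\alpha f\|_{L_p(\Omega)}^p\Big)^{1/p}<\infty,$$

with the usual change for $p=\infty$. Let $\mathcal F$ be the class of densities on $\Omega$ with $f\le M$ and $\|f\|_{S_p(\Omega)}\le M$. For a known $\Omega$ and an independent sample $X_1,\dots,X_n$ from $f$, the minimax risk is

$$R_n(\Omega)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_{L_q(\Omega)}.$$

Throughout, $\Omega$ is bounded, $d\ge2$ and $1\le q\le2\le p\le\infty$. On a cube, $R_n$ has the one-dimensional order $n^{-s/(2s+1)}$ up to logarithms. This dimension-free behavior underlies tensor product splines, sparse grids and part of the theory of neural networks (Lin 2000; Dũng et al. 2018; Suzuki 2019; Kalogridis 2026). That theory is developed on product domains. On other domains the spaces are usually defined by restriction (Vybíral 2006), so that an extension is assumed. The assumption is substantive, since extension can fail on a ball or an annulus (Remark 1).

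Work on general domains has concentrated on isotropic smoothness. Bertin et al. (2025) and Bertin and Klutchnikoff (2026) find pointwise minimax rates at cusps and other singular points. Netrusov and Safarov (2005) and Vasil'eva (2025) study eigenvalues and widths on Hölder domains, where an interior exponent competes with a boundary exponent, as it will here. In all these results a Lipschitz boundary has no effect on the order. We have not seen a result that determines what regularity of the boundary is needed under mixed smoothness.

In this paper we determine it. Put

$$\rho_0=\frac{s}{2s+1},\qquad \rho_k=\frac{s+1/q-1/p}{2s+1-2/p+(d-1)/k}\quad(k>0).\tag{1}$$

We show that, up to logarithmic factors, $R_n(\Omega)$ is at most $n^{-\min(\rho_0,\rho_k)}$ on every $C^k$ domain, and that there is a $C^k$ domain on which no estimator does better. The rate of the cube therefore holds on all $C^k$ domains exactly when

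$$k\ \ge\ k_*=\frac{s(d-1)}{(2s+1)/q-1/p}.\tag{2}$$

Since $(d-1)/3\le k_*\le d-1$, no fixed degree of boundary smoothness suffices in all dimensions. In the other direction, $C^\infty$ domains and semialgebraic domains always have the rate of the cube, up to logarithms, whether or not an extension exists.

Our estimators use many local extensions in place of a global one. At each scale we approximate the boundary by polynomial graphs, as in Yomdin's (1983) quantitative Sard theorem, and extend $f$ piecewise across those graphs. Inside the domain, the extensions from two consecutive scales differ only in a thin layer. The key observation is that a layer of thickness $t$ carries only a fraction $t$ of the degrees of freedom of the region above it, however it is tilted or folded. We prove this by stacking $1/t$ translates of the layer and computing a triangular determinant.

Section 2 gives the extension theorem and the bound for layers. Section 3 treats semialgebraic domains, and Sect. 4 treats $C^k$ domains. Section 5 contains the lower bounds, and Sect. 6 concludes. The proofs are in the Appendix.

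## 2 Piecewise extension of functions defined above a graph

We take $n\ge3$ and write $b\lesssim b'$ for $b\le C(\log n)^ab'$, where $a$ depends only on $s$ and the dimension. Constants $c,C>0$ never depend on $n$ or $f$, and $b\asymp b'$ means $cb'\le b\le Cb'$. Lebesgue measure is denoted by $|\cdot|$, and $\mathbb R^0$ is a point of measure one.

**Remark 1** A global extension need not exist, even if the boundary is analytic. On the annulus $1<x^2+z^2<4$, the function $f=(1-z^2)_+^s1_{\{x>0\}}$ belongs to $S_\infty$. As $z\uparrow1$, the values of $\partial_z^sf$ on the two sides of the hole stay a fixed distance apart, while the width of the hole tends to zero. Hence no extension has $\partial_x\partial_z^sf$ bounded.

For $p<\infty$, take the unit ball and $f_t=\omega((1-x_d)/t)$, where $0\ne\omega\in C_c^\infty(0,1)$. Then $\|f_t\|_{S_p}^p\le Ct^{1-sp+(d-1)/2}$. The embedding $S_p(\mathbb R^{d-1})\subset L_\infty$, applied to $\partial_d^sf_t$ on horizontal sections, shows that the $p$th power of the norm of any extension is at least $ct^{1-sp}$. The ratio is unbounded as $t\to0$.

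In this section points of $\mathbb R^{m+1}$, $m\ge1$, are written $(x,z)$ with $z\in\mathbb R$. For $B\subset\mathbb R^m$ and $\psi:B\to\mathbb R$, let

$$\Gamma(B,\psi)=\{(x,z):x\in B,\ z>\psi(x)\}.$$

For $I\subset\{1,\dots,m\}$, put $x_I=(x_i)_{i\in I}$ and let $I^c$ be the complement of $I$. A set is *semialgebraic of complexity at most* $\kappa$ if it is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$. The coefficients are unrestricted. The complexity of a function is that of its graph.

**Assumption 1** The set $B\subset(0,1)^m$ is open, $\psi:B\to[-1,2]$ is continuous, and both are semialgebraic of complexity at most $\kappa$.

The constants in the next two theorems depend only on $s$, $m$ and $\kappa$.

**Theorem 1** *Under Assumption 1 there is a family of disjoint open semialgebraic sets $A\subset B$, of complexity at most $C$, that has cardinality $\lesssim1$ and covers $B$ up to measure $\lesssim n^{-3}$. For each $A$ there are numbers $w_I>0$ and linear maps $g\mapsto G_{I,\beta}$, indexed by $I\subset\{1,\dots,m\}$ and $\beta\in\{0,\dots,s-1\}^{I^c}$, with the following properties.*

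(1) *For every value of $x_I$, the section $\{x_{I^c}:x\in A\}$ has measure at most $w_I$.*

(2) *If $g\in S_p(\Gamma(B,\psi))$ vanishes for $z>1$, then so does each $G_{I,\beta}$, and*

$$w_I^{1/p}\|G_{I,\beta}\|_{S_p((0,1)^I\times\mathbb R)}\le C\|g\|_{S_p(\Gamma(B,\psi))}.\tag{3}$$

(3) *For such $g$, the function*

$$E_Ag(x,z)=\sum_{I,\beta}x_{I^c}^\beta\,G_{I,\beta}(x_I,z)\tag{4}$$

*equals $g$ on $\Gamma(A,\psi)$, and $\|E_Ag\|_{S_p(A\times\mathbb R)}\le C\|g\|_{S_p(\Gamma(B,\psi))}$.*

Formula (4) is related to the anchored decomposition behind Sobol's extension (see Basu and Owen 2016). Here no anchor point is available, and the sections may be thin or disconnected. The idea of treating connected components separately appears in the planar spline construction of Reif and Sissouno (2014).

The next theorem is the main tool of the paper.

**Theorem 2** *Let Assumption 1 hold, let $1/n\le t\le2$, and let $1\le N\le n$ be an integer. There are a set $B^\circ\subset B$ with $|B\setminus B^\circ|\lesssim n^{-3}$ and a subspace $V\subset L_2(\Gamma(B^\circ,\psi))$ with $\dim V\lesssim N$ such that*

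$$\inf_{v\in V}\|u-v\|_{L_2(\Gamma(B^\circ,\psi))}\lesssim\Big(\frac tN\Big)^s\|u\|_{S_2(\Gamma(B,\psi))}\tag{5}$$

*for every $u\in S_2(\Gamma(B,\psi))$ that vanishes for $z>\min\{1,\psi(x)+t\}$.*

**Remark 2** For constant $\psi$ and a cube $B$, inequality (5) follows by rescaling $z$. In general the layer cannot be flattened, because the change of variables $z\mapsto z-\psi(x)$ destroys mixed smoothness.

## 3 Estimation on semialgebraic domains

Let $\Lambda\subset\Omega$ be measurable, and let $V\subset L_2(\Lambda)$ have the orthonormal basis $e_1,\dots,e_D$. Extend the $e_l$ by zero and define the projection estimator

$$\hat f_V=\sum_{l=1}^D\Big(\frac1n\sum_{i=1}^ne_l(X_i)\Big)e_l.$$

Each coefficient is unbiased and has variance at most $M/n$. Therefore

$$E\|\hat f_V-f\|_{L_2(\Lambda)}^2\le\inf_{v\in V}\|f-v\|_{L_2(\Lambda)}^2+\frac{M\dim V}{n}.\tag{6}$$

**Theorem 3** *If $\Omega\subset\mathbb R^d$ is bounded, open and semialgebraic, then $R_n(\Omega)\lesssim n^{-\rho_0}$. The bound is attained by a projection estimator.*

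The theorem allows holes, reentrant corners and cusps of any order, in any position relative to the axes.

## 4 Estimation on domains with a $C^k$ boundary

For non-integer $k$, the class $C^k$ is the usual Hölder class.

**Assumption 2** The set $\Omega\subset\mathbb R^d$ is bounded, open and connected, and $k>0$. Near each boundary point, after a permutation and reflection of the coordinates, $\Omega$ is the region above the graph of a $C^k$ function.

We call such a set a $C^k$ domain. For $k\ge1$ this is the usual notion, by the implicit function theorem. Put

$$m=d-1,\qquad \lambda=s+\tfrac12-\tfrac1p,\qquad t_j=2^{-jk}\ \ (j\ge0),\qquad t_{-1}=1.$$

We define the estimator in three steps.

*Patches.* By compactness, $\Omega$ is a finite union of patches of the following form. After permuting the coordinates and making an affine change in each, the patch is

$$U=\{(x,z):x\in(0,1)^m,\ \varphi(x)<z<1/2\},$$

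where $0\le\varphi\le1/4$ and $\Omega\supset\{x\in(0,1)^m,\ \varphi(x)<z<1\}$. Interior patches have $\varphi=0$. We choose the bases of the patches so small that the Taylor remainder of the rescaled $\varphi$ on a cube of side $\delta$ is at most $\delta^k/2$. For every open dyadic cube $Q\subset(0,1)^m$ of side $2^{-j}$, there is then a polynomial $\psi_Q$ of degree less than $k$ with

$$\varphi\le\psi_Q\le\varphi+t_j\quad\text{on }Q.\tag{7}$$

It is enough to define the estimator on one patch. Where patches overlap, we use the first of them.

*Spaces.* Let $J$ be the largest integer $j\ge0$ with $nt_j^{2\lambda+m/k}\ge1$. We may assume $n$ so large that $J\ge1$. For $0\le j\le J$, put

$$N_j=\Big\lceil\big(nt_j^{2\lambda+m/k}\big)^{1/(2s+1)}\Big\rceil.$$

Apply Theorem 1 to $(Q,\psi_Q)$ for every dyadic cube $Q$ of side $2^{-j}$, and let $\mathcal A_j$ be the collection of all resulting sets. Put $\mathcal A_{-1}=\{(0,1)^m\}$. For each nonempty intersection

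$$B=A\cap A',\qquad A\in\mathcal A_j,\quad A\subset Q,\quad A'\in\mathcal A_{j-1},\tag{8}$$

apply Theorem 2 with $\psi=\psi_Q-t_j$, $t=t_j+t_{j-1}$ and $N=N_j$. Let $B_*$ be the set of points that belong to one of the resulting sets $B^\circ$ at every level $j\le J$. Let $V_j$ be the direct sum of the spaces obtained at level $j$, restricted to $\Gamma(B_*,\varphi)$. The restriction makes sense because $\psi_Q-t_j\le\varphi$.

*Layers.* Divide $U\cap\{x\in B_*\}$ into the sets

$$\Lambda_j=\{t_j<z-\varphi(x)\le t_{j-1}\}\quad(1\le j<J),\qquad\Lambda_J=\{0<z-\varphi(x)\le t_{J-1}\}.$$

On $\Lambda_j$, let $\hat f$ be the projection estimator for the restriction of $V_0+\dots+V_j$ to $\Lambda_j$. On the rest of $U$, put $\hat f=0$.

This estimator is linear in the empirical measure. It depends on $\Omega$, $k$, $s$, $p$ and $n$, but not on $q$ or $M$.

**Theorem 4** *Under Assumption 2, for $1\le q\le2\le p\le\infty$,*

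$$\sup_{f\in\mathcal F}E\|\hat f-f\|_{L_q(\Omega)}\lesssim n^{-\rho_0}+n^{-\rho_k}.$$

## 5 Lower bounds and the critical smoothness of the boundary

To exclude degenerate classes, we ask that the uniform density satisfy both constraints in $\mathcal F$ strictly.

**Assumption 3** $M>\max\{|\Omega|^{-1},|\Omega|^{1/p-1}\}$.

**Theorem 5** (1) *For every nonempty bounded open $\Omega$, under Assumption 3, $R_n(\Omega)\ge cn^{-\rho_0}$.*

(2) *For every $d\ge2$ and $k>0$ there is a $C^k$ domain $\Omega$, not depending on $n$, $s$, $p$ or $q$, such that under Assumption 3*

$$R_n(\Omega)\ge c\,n^{-\rho_k}(\log n)^{-s-3}.$$

Clearing denominators in (1) shows that $\rho_k\ge\rho_0$ is equivalent to (2). Theorems 4 and 5 therefore give our main conclusion.

**Corollary 1** *Let $1\le q\le2\le p\le\infty$, and let Assumption 3 hold for the domain in question. If $k\ge k_*$, then $R_n(\Omega)$ has order $n^{-\rho_0}$, up to logarithmic factors, on every $C^k$ domain. If $k<k_*$, then $R_n(\Omega)\lesssim n^{-\rho_k}$ on every $C^k$ domain, where $\rho_k<\rho_0$, and on some $C^k$ domain this bound is sharp up to logarithmic factors.*

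The main special cases are as follows.

| Derivatives in | Loss | Threshold $k_*$ | Worst exponent for $k<k_*$ |
|---|---|---|---|
| $L_2$ | $L_2$ | $d-1$ | $\dfrac{s}{2s+(d-1)/k}$ |
| $L_\infty$ | $L_2$ | $\dfrac{2s(d-1)}{2s+1}$ | $\dfrac{s+1/2}{2s+1+(d-1)/k}$ |
| $L_\infty$ | $L_1$ | $\dfrac{s(d-1)}{2s+1}$ | $\dfrac{s+1}{2s+1+(d-1)/k}$ |

**Remark 3** The loss comes from local minima of the boundary. Up to logarithms, a $C^k$ graph can have $\delta^{-(d-1)}$ pockets of width $\delta$ and depth $\delta^k$. In each pocket the density can be a different function of $z$ alone, with all horizontal derivatives equal to zero. The total depth $\delta^{k-(d-1)}$ of the pockets stays bounded exactly when $k\ge d-1$. The same count gives the differentiability threshold in Sard's theorem (Yomdin 1983).

**Remark 4** Suppose that $f$ is also assumed to have an extension of bounded $S_p$ norm to a cube containing $\Omega$. Then (6) and Fact B in the Appendix give the rate $n^{-\rho_0}$, up to logarithms, on every bounded domain. For $k<k_*$, assuming an extension can thus change the minimax risk by a power of $n$.

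## 6 Summary and conclusions

Under mixed smoothness, the existence of an extension does not decide whether the boundary affects the rate. Up to logarithms, the dimension-free rate holds on all bounded semialgebraic domains and on all $C^k$ domains with $k\ge k_*$, although extension can fail there. Below $k_*$, which grows linearly with $d$, the boundary alone can restore the curse of dimensionality, and $\rho_k$ is the exact worst exponent.

Our results concern a known domain, known integer smoothness and $1\le q\le2\le p\le\infty$. We have not determined the powers of the logarithms, or the rate on each individual domain below the threshold. The estimator uses cell decompositions and singular value decompositions, and an efficient implementation remains to be found.

## Appendix: Proofs

We use three known results.

**Fact A** (Cell decomposition; van den Dries 1998, Chaps. 2, 3 and 7). Let $B\subset(0,1)^m$ be open and $\psi:B\to\mathbb R$ continuous, both semialgebraic of complexity at most $\kappa$. Fix a coordinate $x_i$, and write $x'$ for the others. Up to a null set, $B$ is a disjoint union of at most $C$ open cells

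$$\{x:x'\in B',\ a(x')<x_i<b(x')\},\tag{9}$$

where $B'$ is open and $a,b$ are continuous. On each cell, $\psi$ is either nondecreasing or nonincreasing in $x_i$. All these sets and functions are semialgebraic of complexity at most $C=C(m,\kappa)$. Moreover, Boolean operations, projections and compositions produce complexities bounded in terms of the original ones.

**Fact B** (see Dũng et al. 2018; Krieg 2018). For a bounded box $D\subset\mathbb R^\nu$, the $r$th singular value of the embedding $S_2(D)\to L_2(D)$ is at most $Cr^{-s}\log^{s(\nu-1)}(r+1)$.

**Fact C** (Assouad's lemma; Tsybakov 2009, Theorem 2.12). Let $P_\theta$, $\theta\in\{0,1\}^N$, be probability measures whose Kullback–Leibler divergence is at most $\alpha$ whenever the indices differ in one coordinate. Then every estimator of $\theta$ has maximal expected Hamming loss at least $Ne^{-\alpha}/4$.

The following lemma supplies the sets in Theorem 1.

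**Lemma 1** *Let Assumption 1 hold, let $0<\gamma<1/2$, and split the coordinates as $x=(v,y)$ with $y\in\mathbb R^\nu$. There are at most $C\log^\nu(1/\gamma)$ disjoint open semialgebraic sets $A\subset B$, of complexity at most $C$, that cover $B$ up to measure $C\gamma$. Each of them has a number $w>0$ such that, for all $v$ and $z$:*

(a) *$|\{y:(v,y)\in A\}|\le w$;*

(b) *the set $\{y:(v,y)\in A,\ \psi(v,y)<z\}$, if nonempty, lies in a single connected component of $\{y:(v,y)\in B,\ \psi(v,y)<z\}$, and this component has measure at least $w$.*

*Proof* We use induction on $\nu$, allowing $m=0$. For $\nu=0$, take $A=B$ and $w=1$.

For $\nu\ge1$, let $x_i$ be one of the coordinates in $y$, and write $x'=(v,y')$ for the remaining coordinates of $x$. By Fact A it suffices to treat one cell $B_0$ of the form (9). After a reflection, $\psi$ is nondecreasing in $x_i$ on $B_0$. For each $\ell\in\{1/2,1/4,\dots\}$ with $\ell>\gamma/2$, put

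$$B'_\ell=\{x'\in B':a(x')+\ell<b(x')\},\qquad\psi_\ell(x')=\psi(x',a(x')+\ell).$$

The induction hypothesis for $(B'_\ell,\psi_\ell)$ gives sets $A'$ and numbers $w'$. Define

$$A=\{x\in B_0:x'\in A',\ \ell<x_i-a(x')<2\ell\},\qquad w=\ell w'.$$

These sets are open and disjoint, and their number and complexity are as required. The part of $B_0$ that they leave uncovered has measure at most $\gamma+\sum_\ell\ell\,C\gamma\le C\gamma$. Property (a) follows from Fubini's theorem.

To prove (b), fix $v$ and $z$. If $x=(v,y)\in A$ and $\psi(x)<z$, then $\psi_\ell(x')<z$ by monotonicity. Hence $y'$ lies in the component $K'$ given by the induction hypothesis, which does not depend on $y$. The set

$$K=\{(y',x_i):y'\in K',\ a(v,y')<x_i\le a(v,y')+\ell\}$$

is connected and has measure at least $\ell w'$. By monotonicity it lies in the section of $B_0\cap\{\psi<z\}$ at $v$. So does the segment in the direction $x_i$ that joins $y$ to $K$. This proves (b). □

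*Proof of Theorem 1* Put $D_I=\partial_z^s\prod_{i\in I}\partial_i^s$. List the subsets of $\{1,\dots,m\}$ as $I_1,\dots,I_{2^m}$ in order of nonincreasing cardinality. Starting from $A_0=B$ and $g_0=g$, we construct sets $A_0\supset A_1\supset\cdots$ and functions $g_l$ on $\Gamma(A_l,\psi)$ such that

$$\|g_l\|_{S_p(\Gamma(A_l,\psi))}\le C\|g\|,\qquad g_l=0\text{ for }z>1,\qquad D_{I_1}g_l=\dots=D_{I_l}g_l=0.\tag{10}$$

Here $\|g\|=\|g\|_{S_p(\Gamma(B,\psi))}$.

At stage $l$, write $I=I_l$, $v=x_I$ and $y=x_{I^c}$. Apply Lemma 1 to $(A_{l-1},\psi)$ with $\gamma=n^{-3}$. Let $A_l$ be any of the resulting sets, and let $w_I$ be its number. The sets $A$ of the theorem are all the sets $A_{2^m}$ obtained in this way. They do not depend on $g$. Since there are only $2^m$ stages, Lemma 1 gives the bounds on their number, their complexity and the uncovered measure. It also gives part (1).

Let $h=D_Ig_{l-1}$. For $i\notin I$, the set $I\cup\{i\}$ precedes $I$ in the list, so $\partial_i^sh=0$. For $\beta\in\{0,\dots,s-1\}^{I^c}$, define

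$$a_\beta=\frac1{\beta!}\sum_{\eta\ge0:\ \beta+\eta\in\{0,\dots,s-1\}^{I^c}}\frac{(-y)^\eta}{\eta!}\,\partial_y^{\beta+\eta}h.$$

All derivatives of $g_{l-1}$ in this formula occur in its $S_p$ norm. Hence $\|a_\beta\|_{L_p(\Gamma(A_{l-1},\psi))}\le C\|g\|$. The binomial theorem gives $h=\sum_\beta y^\beta a_\beta$. For $i\notin I$, the sum obtained by differentiating $a_\beta$ telescopes, and $\partial_ia_\beta=0$.

Covering $\Gamma(A_{l-1},\psi)$ by countably many boxes, we conclude that for almost every $(v,z)$ the function $a_\beta(v,\cdot,z)$ is constant on each component of the section of $\Gamma(A_{l-1},\psi)$. By Lemma 1(b), it takes a single value $b_\beta(v,z)$ on the section of $\Gamma(A_l,\psi)$. We put $b_\beta(v,z)=0$ if that section is empty. The function $b_\beta$ is measurable, being an average over the section, and it vanishes unless $-1<z\le1$. The component in Lemma 1(b) has measure at least $w_I$, so

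$$w_I^{1/p}\|b_\beta\|_{L_p((0,1)^I\times\mathbb R)}\le\|a_\beta\|_{L_p(\Gamma(A_{l-1},\psi))}\le C\|g\|.$$

Integrate $b_\beta$ $s$ times in each $x_i$, $i\in I$, starting from $0$, and $s$ times in $z$, starting from $1$. Multiply the result by a fixed smooth function of $z$ that equals $1$ for $z\ge-1$ and $0$ for $z\le-2$. This defines $G_{I,\beta}$. It vanishes for $z>1$, satisfies (3), and has $D_IG_{I,\beta}=b_\beta$ for $z>-1$. By Lemma 1(a),

$$\|y^\beta G_{I,\beta}\|_{S_p(A_l\times\mathbb R)}\le Cw_I^{1/p}\|G_{I,\beta}\|_{S_p((0,1)^I\times\mathbb R)}\le C\|g\|.\tag{11}$$

Put $g_l=g_{l-1}-\sum_\beta y^\beta G_{I,\beta}$ on $\Gamma(A_l,\psi)$. Then $D_Ig_l=h-\sum_\beta y^\beta b_\beta=0$. Every earlier set $I'$ contains some $i\notin I$, so $D_{I'}$ annihilates $y^\beta G_{I,\beta}$. This establishes (10).

The last set in the list is empty. Thus $\partial_z^sg_{2^m}=0$ on $\Gamma(A,\psi)$, and $g_{2^m}=0$ for $z>1$. The vertical sections of $\Gamma(A,\psi)$ are half-lines, so $g_{2^m}=0$. Therefore $E_Ag=g$ on $\Gamma(A,\psi)$, and (11) bounds the norm of $E_Ag$. □

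*Proof of Theorem 2* Let $B^\circ$ be the union of the sets in Theorem 1, and fix one such set $A$. Let $\mathcal H$ be the Hilbert space of all families $G=(G_{I,\beta})$ with

$$\|G\|_{\mathcal H}^2=\sum_{I,\beta}w_I\|G_{I,\beta}\|^2_{S_2((0,1)^I\times\mathbb R)}<\infty.$$

Let $TG$ denote the right side of (4). By Theorem 1(1), $T$ is bounded from $\mathcal H$ to $L_2(A\times\mathbb R)$. Let $T^\flat G$ be the restriction of $TG$ to $A\times(-1,5)$. The operator $T^\flat$ is a sum of a bounded number of operators. Each of them factors, with norms at most one, through an embedding from Fact B in dimension at most $m+1$. Its singular values therefore satisfy

$$\sigma_r(T^\flat)\le Cr^{-s}\log^{sm}(r+1).\tag{12}$$

For $b\ge0$, define the closed subspace

$$\mathcal H_b=\{G\in\mathcal H:TG=0\text{ on }\Gamma(A,\psi+b)\}.$$

These subspaces increase with $b$. Let $T_t:\mathcal H_t\to L_2(\Gamma(A,\psi))$ be the restriction of $T$. Its values are supported in the layer $\psi<z\le\psi+t$, so it is compact by (12). Its kernel is $\mathcal H_0$. Denote its singular values by $\mu_1\ge\mu_2\ge\cdots$. We claim that

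$$\mu_N\lesssim(t/N)^s.\tag{13}$$

The argument combines wandering subspaces of a shift (Halmos 1961) with a determinant bound of the kind used by Weyl (1949). We may assume $\mu_N>0$. Choose orthonormal vectors $G_1,\dots,G_N\in\mathcal H_t\ominus\mathcal H_0$ and orthonormal functions $e_1,\dots,e_N$ with $T_tG_l=\mu_le_l$. Extend each $e_l$ by zero to $A\times\mathbb R$.

Let $\tau$ be translation upward by $t$ in the variable $z$. It is unitary on $\mathcal H$ and on $L_2(A\times\mathbb R)$, commutes with $T$, and maps $\mathcal H_b$ onto $\mathcal H_{b+t}$. Put $K=\lceil1/t\rceil$, and consider the indices $0\le i<K$, $1\le l\le N$. Since

$$\tau^iG_l\in\mathcal H_{(i+1)t}\ominus\mathcal H_{it},$$

the $KN$ vectors $\tau^iG_l$ are orthonormal. The functions $\tau^ie_l$ are also orthonormal, because $\tau^ie_l$ is supported in $\psi+it<z\le\psi+(i+1)t$. As $Kt\le3$, all these supports lie in $A\times[-1,5]$. Moreover,

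$$\langle T\tau^iG_l,\tau^{i'}e_{l'}\rangle=\begin{cases}0,&i'>i,\\ \mu_l1_{\{l=l'\}},&i'=i.\end{cases}$$

The matrix of these inner products is triangular, with determinant $(\mu_1\cdots\mu_N)^K$. It is a compression of $T^\flat$, so its singular values are at most those of $T^\flat$. By (12),

$$\mu_N^{KN}\le\prod_{r=1}^{KN}\sigma_r(T^\flat)\le\frac{\{C\log^{sm}(KN+1)\}^{KN}}{\{(KN)!\}^s}.$$

Since $r!\ge(r/e)^r$, we obtain $\mu_N\le C(KN)^{-s}\log^{sm}(KN+1)$. Now $K\ge1/t$ and $KN\le n^2$, which gives (13).

Let $V_A$ be spanned by the first $N$ left singular functions of $T_t$, or by all of them if there are fewer. If $u$ is as in the theorem, Theorem 1 with $p=2$ gives $G$ with $TG=u$ on $\Gamma(A,\psi)$ and $\|G\|_{\mathcal H}\le C\|u\|_{S_2(\Gamma(B,\psi))}$. This $G$ lies in $\mathcal H_t$. Hence the distance from $u$ to $V_A$ in $L_2(\Gamma(A,\psi))$ is at most $\mu_N\|G\|_{\mathcal H}$. The number of sets $A$ is $\lesssim1$, so $V=\bigoplus_AV_A$ has the required properties. □

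*Proof of Theorem 3* After rescaling, $\Omega\subset(0,1)^d$. Apply Theorem 2 with $m=d$, $B=\Omega$, $\psi=0$, $t=1$ and $N=\lceil n^{1/(2s+1)}\rceil$. Fix $\omega\in C_c^\infty(0,1)$ with $\|\omega\|_2=1$. For $f\in\mathcal F$, the function $u(x,z)=f(x)\omega(z)$ satisfies the hypotheses of that theorem and has $S_2$ norm at most $C$.

The map $v\mapsto\int v(\cdot,z)\omega(z)\,dz$ is an $L_2$ contraction that sends $u$ to $f$. The image of $V$ is therefore a subspace of $L_2(B^\circ)$, of dimension $\lesssim N$, whose distance from $f$ is $\lesssim N^{-s}$. Use its projection estimator on $B^\circ$, and zero elsewhere. By (6), the mean squared $L_2(\Omega)$ error is $\lesssim N^{-2s}+N/n+n^{-3}$. Hölder's inequality gives the bound for $q\le2$. □

*Proof of Theorem 4* We work on one patch. The change of coordinates alters $M$ and the loss only by constant factors. The sets and functions to which Theorems 1 and 2 are applied have complexity bounded in terms of $d$ and $k$, so all constants are uniform in $j$ and $Q$.

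*Step 1: the discarded set.* The definition of $J$ gives $2^{Jm}\le n$, $t_J\ge n^{-1/2}$ and $N_j\le n$. In particular, Theorem 2 applies, and $J\le C\log n$. Each dyadic cube contains $\lesssim1$ sets of the form (8). Hence

$$|(0,1)^m\setminus B_*|\lesssim n^{-2},\qquad\dim V_j\lesssim2^{jm}N_j.\tag{14}$$

Since $f\le M$, the part of $U$ where $x\notin B_*$ contributes $\lesssim n^{-1}$ to the loss.

*Step 2: a telescoping sum of extensions.* Let $\chi(z)$ be smooth, equal to $1$ for $z\le1/2$ and to $0$ for $z\ge3/4$. Put $g=\chi f$ for $\varphi<z<1$, and $g=0$ for $z\ge1$. Then $g=f$ on $U$ and $\|g\|_{S_p(\Gamma((0,1)^m,\varphi))}\le C$.

For $A\in\mathcal A_j$ with $A\subset Q$, define $F_j$ on $A\times\mathbb R$ by applying $E_A$ to the restriction of $g$ to $\Gamma(Q,\psi_Q)$. By (7),

$$F_j=g\quad\text{for }z>\varphi(x)+t_j.\tag{15}$$

Put $F_{-1}=0$ and $u_j=F_j-F_{j-1}$. Let $B\subset Q$ be a set of the form (8), and let $Q'$ be the parent of $Q$, with $Q'=Q$ if $j=0$. Theorem 1 gives

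$$\|u_j\|_{S_p(B\times\mathbb R)}\le C\|g\|_{S_p(\Gamma(Q',\varphi))}.$$

The function $u_j$ vanishes for $z>1$. It also vanishes for $z>\varphi+t_{j-1}$. For $j\ge1$ this follows from (15), and for $j=0$ it follows from $\varphi+t_{-1}\ge1$. Since

$$\varphi+t_{j-1}\le(\psi_Q-t_j)+(t_j+t_{j-1}),$$

$u_j$ satisfies the hypothesis of Theorem 2 with the parameters chosen in Sect. 4.

Within $\Gamma(B,\psi_Q-t_j)$, the function $u_j$ and its derivatives are supported in a set of measure at most $C2^{-jm}t_j$. By Hölder's inequality,

$$\|u_j\|_{S_2(\Gamma(B,\psi_Q-t_j))}^2\le C(2^{-jm}t_j)^{1-2/p}\,\|g\|_{S_p(\Gamma(Q',\varphi))}^2.$$

There are $2^{jm}$ cubes $Q$, and each parent occurs at most $2^m$ times. Hölder's inequality for sums therefore gives

$$\sum_Q\|g\|^2_{S_p(\Gamma(Q',\varphi))}\le C2^{jm(1-2/p)}.$$

Consequently the squared $S_2$ norms of $u_j$, summed over all sets $B$ at level $j$, are $\lesssim t_j^{1-2/p}$. Theorem 2 now yields

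$$\inf_{v\in V_j}\|u_j-v\|_{L_2(\Gamma(B_*,\varphi))}\lesssim t_j^\lambda N_j^{-s}.\tag{16}$$

By (15), the remainder $g-F_J$ on $\Gamma(B_*,\varphi)$ is supported in $\varphi<z\le\varphi+t_J$. Integrate $s$ times downward along vertical lines, and then use Hölder's inequality and Theorem 1. With all norms taken over $\Gamma(B_*,\varphi)$, this gives

$$\|g-F_J\|_2\le t_J^s\|\partial_z^s(g-F_J)\|_2\le t_J^\lambda\|\partial_z^s(g-F_J)\|_p\lesssim t_J^\lambda.\tag{17}$$

*Step 3: the risk.* Put

$$\varepsilon_j=t_j^\lambda\big(nt_j^{2\lambda+m/k}\big)^{-s/(2s+1)},\qquad0\le j\le J.$$

Since $2^{jm}=t_j^{-m/k}$, the definition of $N_j$ gives

$$t_j^\lambda N_j^{-s}\le\varepsilon_j,\qquad2^{jm}N_j/n\le2\varepsilon_j^2.$$

Also $\varepsilon_0=n^{-\rho_0}$, $t_J\asymp n^{-1/(2\lambda+m/k)}$ and $\varepsilon_J\asymp t_J^\lambda$.

For $j<J$, (15) shows that $f=u_0+\dots+u_j$ on $\Lambda_j$. On $\Lambda_J$ we have $f=u_0+\dots+u_J+(g-F_J)$. From (6), (14), (16) and (17),

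$$E\|\hat f-f\|^2_{L_2(\Lambda_j)}\lesssim\max_{0\le i\le j}\varepsilon_i^2,\qquad1\le j\le J.$$

Since $|\Lambda_j|\le Ct_j$ and $q\le2$, it follows that

$$E\|\hat f-f\|_{L_q(\Lambda_j)}\lesssim t_j^{1/q-1/2}\max_{0\le i\le j}\varepsilon_i\le\max_{0\le i\le J}t_i^{1/q-1/2}\varepsilon_i.$$

The sequence in the last maximum is geometric in $i$, so its largest term is the first or the last. The first is $n^{-\rho_0}$. The last is of order $t_J^{s+1/q-1/p}\asymp n^{-\rho_k}$. Summing over the $J$ layers and the finitely many patches completes the proof. □

*Proof of Theorem 5* Let $f_0=1/|\Omega|$. Suppose that $h_1,\dots,h_N$ have disjoint supports in $\Omega$ and satisfy

$$\int_\Omega h_i=0,\qquad\|h_i\|_\infty\le C\epsilon,\qquad\Big\|\sum_i\theta_ih_i\Big\|_{S_p(\Omega)}\le C\epsilon,\qquad n\|h_i\|_2^2\le C\tag{18}$$

for all $\theta\in\{0,1\}^N$. By Assumption 3, for a small fixed $\epsilon>0$ the functions $f_\theta=f_0+\sum_i\theta_ih_i$ belong to $\mathcal F$ and are at least $f_0/2$. If two indices differ only in coordinate $i$, the divergence between the laws of the sample is at most $2n\|h_i\|_2^2/f_0\le C$.

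Given an estimator $\hat f$, let $f_{\hat\theta}$ be a nearest member of this family in $L_q$. Let $H$ be the Hamming distance between $\hat\theta$ and $\theta$. Then

$$2\|\hat f-f_\theta\|_q\ge\|f_{\hat\theta}-f_\theta\|_q\ge H^{1/q}\min_i\|h_i\|_q\ge N^{1/q-1}H\min_i\|h_i\|_q.$$

Fact C gives

$$R_n(\Omega)\ge cN^{1/q}\min_i\|h_i\|_q.\tag{19}$$

Since $R_n$ is nonincreasing in $n$, it is enough to consider large $n$.

(1) Choose a cube in $\Omega$ with sides parallel to the axes. Divide its projection on the last axis into $2N$ intervals of equal length $t$, where $N=\lceil n^{1/(2s+1)}\rceil$. Let $\omega_i(x_d)$ be a copy of a fixed nonzero, nonnegative function in $C_c^\infty(0,1)$, with its argument rescaled to the $i$th interval. Then $\pi_i=\int_\Omega\omega_i\asymp t$. The functions

$$h_i=\epsilon t^{s+1}\Big(\frac{\omega_{2i-1}}{\pi_{2i-1}}-\frac{\omega_{2i}}{\pi_{2i}}\Big),\qquad1\le i\le N,$$

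satisfy (18), and $\|h_i\|_q\asymp t^{s+1/q}$. By (19), $R_n(\Omega)\ge ct^s\ge cn^{-\rho_0}$.

(2) Let $m=d-1$. Let $\mathcal Q_j$ be the family of open dyadic cubes of side $2^{-j}$ contained in

$$\{x\in(0,1)^m:1/(j+1)<x_1<1/j\}.$$

The cubes of all these families are disjoint, and $\#\mathcal Q_j\asymp2^{jm}/j^2$ for large $j$. Fix $\zeta\in C_c^\infty((0,1)^m)$ with $\zeta\ge0$ and $\max\zeta=1$, and let $\zeta_Q$ be its copy with the argument rescaled to $Q$. Put

$$\delta_j=\frac{2^{-jk}}j,\qquad\varphi=-\sum_{j\ge1}\sum_{Q\in\mathcal Q_j}\delta_j\zeta_Q.$$

Each term at level $j$ has $C^k$ norm $O(1/j)$, and the terms are supported in disjoint cubes. Hence the series converges in $C^k(\mathbb R^m)$. Let $\Omega_0\subset\{z>0\}$ be a bounded $C^\infty$ domain containing $(-1,2)^m\times(0,1)$. Then

$$\Omega=\Omega_0\cup\{(x,z):\varphi(x)<z\le0\}$$

is a $C^k$ domain. Its part below $z=0$ is the disjoint union of the open pockets

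$$P_Q=\{(x,z):x\in Q,\ -\delta_j\zeta_Q(x)<z<0\},\qquad Q\in\mathcal Q_j,\quad j\ge1.$$

Choose a nonzero $\omega\in C_c^\infty(0,1)$ with $\int_0^1\omega(v)\,|\{\zeta>v\}|\,dv=0$. Take $j=J+1$, with $J$ as in Sect. 4, and define

$$h_Q(x,z)=\epsilon\,\delta_j^{s-1/p}\,\omega(-z/\delta_j)\,1_{P_Q}(x,z),\qquad Q\in\mathcal Q_j.$$

The function $h_Q$ vanishes for $z$ near $0$, and $P_Q$ is both open and closed in $\Omega\cap\{z<0\}$. Thus $h_Q$ is infinitely differentiable in $\Omega$, and locally it depends on $z$ alone. Its integral is zero by the choice of $\omega$.

The $z$-derivatives of $h_Q$ up to order $s$ are at most $C\epsilon\delta_j^{-1/p}$ in absolute value, and the pockets at level $j$ have total volume at most $\delta_j$. This gives the bound on the $S_p$ norm in (18). Clearly $\|h_Q\|_\infty\le C\epsilon$. For $1\le r\le2$, scaling gives

$$\|h_Q\|_r\asymp\delta_j^{s-1/p}(2^{-jm}\delta_j)^{1/r}.$$

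In particular $n\|h_Q\|_2^2\le Cnt_j^{2\lambda+m/k}\le C$, because $j>J$. All conditions in (18) hold, and (19) yields

$$R_n(\Omega)\ge c\,j^{-2/q}\,\delta_j^{s+1/q-1/p}\ge c\,j^{-s-3}\,t_j^{s+1/q-1/p}\ge c\,(\log n)^{-s-3}\,n^{-\rho_k}.\qquad\square$$

## References

Basu, K., Owen, A. B. (2016). Transformations and Hardy–Krause variation. *SIAM Journal on Numerical Analysis*, *54*, 1946–1966.

Bertin, K., Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bertin, K., Klutchnikoff, N., Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. *Bernoulli*, *31*.

Cheng, M.-Y., Fan, J., Marron, J. S. (1997). On automatic boundary corrections. *The Annals of Statistics*, *25*, 1691–1708.

Dũng, D., Temlyakov, V., Ullrich, T. (2018). *Hyperbolic cross approximation*. Cham: Birkhäuser.

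Halmos, P. R. (1961). Shifts on Hilbert spaces. *Journal für die reine und angewandte Mathematik*, *208*, 102–112.

Hestenes, M. R. (1941). Extension of the range of a differentiable function. *Duke Mathematical Journal*, *8*, 183–192.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statistics and Computing*, *3*, 135–146.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

Krieg, D. (2018). Tensor power sequences and the approximation of tensor product operators. *Journal of Complexity*, *44*, 30–51.

Lin, Y. (2000). Tensor product space ANOVA models. *The Annals of Statistics*, *28*, 734–755.

Mynbaev, K., Martins-Filho, C. (2018). Unified estimation of densities on bounded and unbounded domains. *Annals of the Institute of Statistical Mathematics*. https://doi.org/10.1007/s10463-018-0663-z.

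Netrusov, Yu., Safarov, Yu. (2005). Weyl asymptotic formula for the Laplacian on domains with rough boundaries. *Communications in Mathematical Physics*, *253*, 481–509.

Reif, U., Sissouno, N. (2014). Approximation with diversified B-splines. *Computer Aided Geometric Design*, *31*, 510–520.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Communications in Statistics - Theory and Methods*, *14*, 1123–1136.

Stein, E. M. (1970). *Singular integrals and differentiability properties of functions*. Princeton: Princeton University Press.

Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality. *International Conference on Learning Representations*.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge: Cambridge University Press.

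Vasil'eva, A. A. (2025). Widths and entropy numbers of embeddings of Sobolev classes on a Hölder domain. arXiv:2512.00620.

Vybíral, J. (2006). Function spaces with dominating mixed smoothness. *Dissertationes Mathematicae*, *436*.

Weyl, H. (1949). Inequalities between the two kinds of eigenvalues of a linear transformation. *Proceedings of the National Academy of Sciences*, *35*, 408–411.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, *264*, 495–515.
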